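# The Offline–Online Tradeoff in the Design of Experiments for Stochastic Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $d$-dimensional stochastic linear contextual bandit, a single non-reactive exploration policy can be planned from $M$ offline contexts and then deployed to collect $N$ rewards. To reach accuracy $\epsilon$ with a nearly minimax $N$, the best general guarantees require $M\approx\min\{d/\epsilon,d^{16}\}$. We show that, at fixed confidence, $M=d$ suffices for every $\epsilon$, with no logarithmic loss in $N$. More generally, for the expected maximum prediction error and small $\epsilon$, we determine the optimal $N$ for every $M$ up to universal constants. The answer contains an iterated logarithm, which we prove to be unavoidable.

## 1 Introduction

An organization that wants to personalize its decisions can often run one randomized experiment, but cannot revise the protocol while the experiment is under way. Zanette et al. (2021) showed that records of past users, without any outcomes, are enough to plan a nearly optimal experiment of this kind. Their planner needs at least as many past records as there are participants in the experiment. Such an archive may not exist for a new service or a new population. It is therefore natural to ask how few records suffice, and what is lost when there are fewer.

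**Setting and goal.** Contexts are drawn from an unknown distribution, each offers at most $A$ actions, and mean rewards are linear in known $d$-dimensional features. The learner sees $M$ contexts, commits to a policy $\pi_e$, and runs it for $N$ rounds. We seek the smallest $N$, as a function of $M$, that yields $\epsilon$-accurate predictions and a near-optimal policy.

**Contributions.**

- We give a planner that attains the minimax online complexity $O(d\min\{d,\log A\}/\epsilon^2)$ from $M=d$ offline contexts, whatever the value of $\epsilon$.
- We prove upper and lower bounds for every $M$. For the prediction error they match up to universal constants. For the suboptimality of the learned policy they match up to a factor $O(\log^* d)$, and up to constants when $M\ge d$.
- We prove a trace moment inequality for clipped, adaptively generated covariance matrices. It bounds the *number* of directions in which concentration fails, and is informative even with too few samples for concentration in all directions.

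## 2 Related Work

Zanette et al. (2021, Theorem 1) introduced the planner–sampler scheme. They need $N=\widetilde O(d\beta'/\epsilon^2)$ and $M=\widetilde O(d^2\beta'/(\lambda\epsilon^2))$, where $\lambda$ is the regularization and $\beta'\approx\min\{d,\ln|\mathcal S\times\mathcal A|\}+\lambda$. Ruan et al. (2021) learn a design by separating frequent from infrequent directions and covering the latter with a per-context optimal design. Their offline requirement does not depend on $\epsilon$, but is $\widetilde O(d^{16})$, as evaluated by Zanette et al.

The closest work is Zhang et al. (2021). Their exploration policy has expected maximum confidence width $\widetilde O(\sqrt{d/N}+d/M)$, which gives $M=\widetilde O(d/\epsilon)$. We borrow their idea of scaling and clipping the planner's updates. They control the clipped matrix in every direction, which costs logarithmic factors. We use several clipping levels at once and let each fail on a subspace.

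Zhu et al. (2022) combine per-context optimal designs with regression. Up to logarithms, their argument gives $N\approx d\min\{A,d\}/\epsilon^2$ without offline data. We use it for that branch of our bound.

Pacchiano et al. (2023) extend experiment planning to general function classes, with $M\ge N$. Other recent works change the protocol: the learner chooses the contexts in Brunskill et al. (2026), and reacts to the online contexts in Yu and Oh (2026).

## 3 Setup

Contexts $s\in\mathcal S$ are i.i.d. from $\mu$. Context $s$ has an action set $\mathcal A_s$ with $1\le|\mathcal A_s|\le A$, where $A\ge2$. Action $a$ yields the reward $\phi(s,a)^\top\theta^\star+\eta$. The map $\phi$ is known, $\|\phi(s,a)\|_2\le1$, and $\|\theta^\star\|_2\le1$. Given all contexts and actions, the noises $\eta$ are independent, centered and $1$-subgaussian.

For a stochastic policy $\pi$, write
$$\Sigma(s,\pi)=\sum_a\pi(a|s)\,\phi(s,a)\phi(s,a)^\top,\qquad \Sigma(\pi)=\mathbb E_s\Sigma(s,\pi).$$
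Here $\mathbb E_s$ averages over a fresh context only, while $\mathbb E$ averages over everything. We set $\|x\|_W^2=x^\top Wx$. The symbols $\lesssim$ and $\asymp$ hide universal constants only. Finally, $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ to at most $1$.

Our bounds are expressed through
$$R=\min\{A,d\},\qquad \beta=\min\{\log_2A,\,d\},\qquad J=1+\log^*\frac{MR}{d}-\log^*\frac{M\beta}{d}.$$
We have $1\le\beta\le R\le2^\beta$. Since $\log^*(xy)\le2+\max\{\log^*x,\log^*y\}$, we also have $1\le J\le3+\log^*d$.

### 3.1 Objective and Error Decomposition

From the online features $\phi_i$ and rewards $r_i$ we compute
$$V=\lambda I+\sum_{i=1}^N\phi_i\phi_i^\top,\qquad\widehat\theta=V^{-1}\sum_{i=1}^N\phi_ir_i,\qquad\widehat\pi(s)=\arg\max_a\phi(s,a)^\top\widehat\theta.\tag{1}$$
We use the two criteria of Zanette et al. (2021):
$$\mathrm{Err}=\mathbb E_s\max_a|\phi(s,a)^\top(\widehat\theta-\theta^\star)|,\qquad \mathrm{SubOpt}=\mathbb E_s\max_a\big(\phi(s,a)-\phi(s,\widehat\pi(s))\big)^\top\theta^\star.$$
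For the greedy policy, $\mathrm{SubOpt}\le2\,\mathrm{Err}$.

The usual analysis multiplies the whole uncertainty by a confidence radius. We separate out a part that lies in a small ellipsoid and needs no union bound over actions.

**Definition.** A matrix $\Lambda\succ0$ has a *$(u,v)$-split* if there are $\alpha(s)\ge0$ and $Q(s)\succeq0$ such that
$$\phi(s,a)\phi(s,a)^\top\preceq\alpha(s)\Lambda+Q(s)\quad\text{for all }s,a,\tag{2}$$
with $\mathbb E_s\sqrt{\alpha(s)}\le u$ and $\mathbb E_s\sqrt{\operatorname{tr}(\Lambda^{-1}Q(s))}\le v$.

## 4 Algorithms

**Local designs.** Given $W_1,\dots,W_L\succ0$ and weights $c_j>0$, let $\mathrm{Design}((W_j,c_j)_j)$ be the policy $\pi$ that, in each context $s$, maximizes the concave function
$$\sum_jc_j\ln\det\big(W_j+\Sigma(s,\pi)\big)$$
over $\pi(\cdot|s)$. Ties are broken by least Euclidean norm. For a single matrix we omit the weight.

Define $\ell(W,S)=\operatorname{tr}((W+S)^{-1}S)$. As in Kiefer and Wolfowitz (1960), first-order optimality gives
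$$\sum_jc_j\|\phi(s,a)\|^2_{(W_j+\Sigma(s,\pi))^{-1}}\le\sum_jc_j\,\ell\big(W_j,\Sigma(s,\pi)\big)\quad\text{for all }s,a.\tag{3}$$

Put $\zeta=\lambda/N$ and $\pi^G=\mathrm{Design}(\zeta I)$. Since $\ell(W,S)\le\operatorname{rank}S$, inequality (3) implies
$$\phi(s,a)\phi(s,a)^\top\preceq R\,H(s),\qquad H(s):=\zeta I+\Sigma(s,\pi^G).\tag{4}$$

**Clipping.** We clip an update $S\succeq0$ through the parallel sum $W:S=W(W+S)^{-1}S$ (Anderson and Duffin, 1969). It satisfies
$$x^\top(W:S)x=\min_y\big\{\|x-y\|_W^2+\|y\|_S^2\big\}.$$
Hence $0\preceq W:S\preceq W$ and $W:S\preceq S$. The parallel sum is monotone in both arguments and commutes with invertible congruences. Also, $\ell(W,S)=\operatorname{tr}(W^{-1}(W:S))$.

**Planner.** One run uses at most $3T$ contexts, where $T\ge2$ is a power of two. Let $q_1$ be the least power of two that is at least $\max\{64,(M\beta/d)^{1/6}\}$. Set $q_{j+1}=2^{q_j/8}$, so that $q_{j+1}\ge4q_j$. Let $L$ be the first index with $q_L\ge MR/d$, and put
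$$m_j=T/q_j^2,\qquad c_j=(1+L2^{-j})\,m_j.$$

> **Algorithm 1: one run of the Planner**
>
> *Warm-up.* Set $B_1=\zeta I$. For $k=1,2,4,\dots,T/2$:
>
> 1. Set $W_1=B_k$. For $t=1,\dots,k$, let $\pi_t=\mathrm{Design}(W_t)$, take a new context $s_t$, and set $W_{t+1}=W_t+\big(W_t:\Sigma(s_t,\pi_t)\big)$.
> 2. Let $\pi^{(k)}=\frac1k\sum_t\pi_t$. Take $k$ new contexts $\tilde s_i$ and set $B_{2k}=\frac12\big(W_{k+1}+\sum_i\Sigma(\tilde s_i,\pi^{(k)})\big)$.
>
> Let $\pi^{\rm warm}=\frac1{T-1}\sum_kk\,\pi^{(k)}$.
>
> *Main phase.* Set $W_{j,1}=2^{-q_j}B_T$ for $j\le L$. For $t=1,\dots,T$:
>
> 3. Let $\pi_t=\mathrm{Design}((W_{j,t},c_j)_{j\le L})$ and take a new context $s_t$.
> 4. For each $j$, set $W_{j,t+1}=e^{-q_j/T}\big[W_{j,t}+q_j^{-1}\big(W_{j,t}:\Sigma(s_t,\pi_t)\big)\big]$.
>
> Let $\pi^{\rm main}=\frac1T\sum_t\pi_t$. Return $\frac13(\pi^G+\pi^{\rm warm}+\pi^{\rm main})$.

Let $n=\lceil8\ln(3/\delta)\rceil$. If $M<6n$, the planner returns $\pi_e=\pi^G$. Otherwise it takes the largest power of two $T$ with $3nT\le M$, makes $n$ runs on disjoint data, and returns their uniform mixture $\pi_e$.

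**Sampler.** The sampler plays $\pi_e$ on $N$ fresh contexts and computes (1).

## 5 Main Result

**Theorem 1.** There is a universal constant $C$ with the following property. Let $M\ge1$, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\lambda=16\ln(3d/\delta)$. If
$$N\ge\frac C{\epsilon^2}\left(d\cdot\min\Big\{R,\ \beta J+\frac dM\ln^3\frac1\delta\Big\}+R\ln\frac1\delta\right),$$
then with probability at least $1-\delta$ the planner and sampler achieve $\mathrm{Err}\le\epsilon$ and $\mathrm{SubOpt}\le2\epsilon$.

**Theorem 2.** There is a universal constant $c>0$ with the following property. Let $M\ge1$ and $\epsilon\le c/\sqrt{d\ln(2d)}$. Consider any procedure, possibly randomized, that chooses a policy from $M$ contexts, runs it for $N$ rounds, and outputs arbitrary $\widehat\theta$ and $\widehat\pi$.

1. If $N\le c\,d\min\{R,\beta J+d/M\}/\epsilon^2$, then on some instance $\Pr(\mathrm{Err}>\epsilon)\ge1/48$.
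2. If $N\le c\,d\min\{R,\beta+d/M\}/\epsilon^2$, then on some instance $\Pr(\mathrm{SubOpt}>\epsilon)\ge1/48$.

For $\delta=1/50$ and $\epsilon$ in this range, the optimal online sample size for the prediction error is therefore
$$N^\star(M)\asymp\frac d{\epsilon^2}\min\Big\{A,\ d,\ \beta J+\frac dM\Big\}.$$

| | Offline contexts $M$ | Online samples $N$ |
|---|---|---|
| Zanette et al. (2021) | $\widetilde O(d^2/\epsilon^2)$ to $\widetilde O(d^3/\epsilon^2)$ | $\widetilde O(d\beta'/\epsilon^2)$ |
| Ruan et al. (2021) | $\widetilde O(d^{16})$ | $\widetilde O(d\beta/\epsilon^2)$ |
| Zhang et al. (2021) | $\widetilde O(d/\epsilon)$ | $\widetilde O(d\beta/\epsilon^2)$ |
| Theorem 1 | $d$ | $O(d\beta/\epsilon^2)$ |

*Table 1: Sufficient sample sizes at fixed confidence.*

The last row holds because $M=d$ gives $J\le2$. In fact $M\ge(d/\beta)\max\{1,\log_2^{(k)}d\}$ suffices for any fixed number $k$ of iterated logarithms, since then $J\le k+3$. When $M$ is well below $d/\beta$, the two resources trade off as $NM\asymp d^2/\epsilon^2$, until $N$ reaches $dR/\epsilon^2$.

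The factor $J$ matters near the transition. For $A=d$ and $M=\lceil d/\log_2d\rceil$, the optimal $N$ is of order $d\log d\,\log^*d/\epsilon^2$.

## 6 Proof Sketch

Theorem 1 follows from two lemmas about $\Lambda=\zeta I+3\Sigma(\pi_e)$. Complete proofs are in the appendix.

### 6.1 Offline Uncertainty

**Lemma 1 (Offline Split).** If $M\ge6n$, then with probability at least $1-\delta/3$ the matrix $\Lambda$ has a $(u,v)$-split with
$$u^2\lesssim dJ,\qquad v^2\lesssim\beta d+n^3d^2/M.$$

By (3), a feature is covered jointly by the planner's matrix $W_j$ and by the design played in its own context. Directions absent from the offline data are thus explored wherever they turn up. They contribute only to $Q(s)$, which is why $M$ need not grow with $1/\epsilon$.

The difficulty is that $W_j$ may overstate the information the sampler will collect. We show that the time average of $W_{j,t}/m_j$ is at most $10\Lambda$ on a subspace of expected codimension about $2^{-q_j}d$. A larger $q_j$ is more reliable, but leaves more to $Q(s)$. We therefore use level $j+1$ only where level $j$ fails. The $q_j$ can grow as a tower, so $O(J)$ levels suffice.

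### 6.2 Online Uncertainty

**Lemma 2 (Online Error).** Fix the planner's output, and suppose that $\Lambda$ has a $(u,v)$-split and $N\ge\lambda$. With probability at least $1-2\delta/3$,
$$\mathrm{Err}^2\lesssim\frac{\beta u^2+v^2+R\lambda}{N}.$$

### 6.3 Conclusion and Tradeoffs

The two lemmas give the terms $\beta J$ and $d/M$, and both are necessary. With $M$ contexts, a planner cannot identify the one rare direction in a menu of about $d/M$ unfamiliar ones. Moreover, a direction may look well covered only because it was unusually frequent offline. The planner must insure against this at about $J$ separated frequency scales, and some scale receives only an $O(1/J)$ share of the budget.

## 7 Conclusion

A number of offline contexts linear in the dimension is enough to plan a minimax optimal experiment, and we have quantified the cost of having fewer. We leave three questions open. (1) Can a non-greedy, for instance pessimistic, choice of $\widehat\pi$ remove the factor $J$ for the suboptimality? (2) What is the optimal dependence of $M$ on $\delta$? (3) How does the planner behave in practice? We have neither optimized constants nor run experiments.

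## A Proof of Theorem 1

For large $C$, the hypothesis implies $N\ge\lambda$. Since $\ln R\le\beta$, we have $R\ln d=R\ln R+R\ln(d/R)\le2\beta d$. Hence
$$R\lambda\lesssim\beta d+R\ln(1/\delta).$$

In all cases $\mathbb E_sH(s)\preceq\Lambda$. By (4) and Jensen's inequality, $\alpha=0$ and $Q=RH$ give a $(0,\sqrt{dR})$-split. If $M\ge6n$, then with probability at least $1-\delta/3$ Lemma 1 gives a second split, with
$$\beta u^2+v^2\lesssim d\Big(\beta J+\frac dM\ln^3\frac1\delta\Big).$$
If $M<6n$, the first split already satisfies this bound, because $R\le d\le6nd/M$.

Apply Lemma 2 to the better split. For large $C$ this gives $\mathrm{Err}\le\epsilon$ with probability at least $1-\delta$, and then $\mathrm{SubOpt}\le2\epsilon$. ∎

## B Linear Regression

We use two known results.

*Matrix Chernoff bound* (Tropp, 2012, Theorem 1.1). If $X_i$ are independent $d\times d$ matrices with $0\preceq X_i\preceq bI$ and $\sum_i\mathbb EX_i=I$, then $\sum_iX_i\succeq I/2$ with probability at least $1-de^{-1/(8b)}$.

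*Talagrand's comparison inequality* (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Suppose $\mathbb Ee^{x^\top\xi}\le e^{\sigma^2\|x\|_2^2/2}$ for all $x$, and let $\|\cdot\|$ be a seminorm with $\|\cdot\|\le b\|\cdot\|_2$. With probability at least $1-\delta$,
$$\|\xi\|\lesssim\sigma\big(\mathbb E\|g\|+b\sqrt{\ln(2/\delta)}\big),\qquad g\sim\mathcal N(0,I).$$

**Proof of Lemma 2.** Let $\overline V=\lambda I+N\Sigma(\pi_e)\succeq N\Lambda/3$. Apply the Chernoff bound to $X_i=\overline V^{-1/2}(\phi_i\phi_i^\top+\zeta I)\overline V^{-1/2}$, whose norm is at most $1/\lambda+1/N\le2/\lambda$. With probability at least $1-\delta/3$ we get $V\succeq N\Lambda/6$. Condition on online contexts and actions for which this holds.

Define the seminorm $\|x\|_\mu=\mathbb E_s\max_a|\phi(s,a)^\top x|$. By (4), $\|x\|_\mu\le\sqrt R\|x\|_\Lambda$. Write
$$\widehat\theta-\theta^\star=\xi-\lambda V^{-1}\theta^\star,\qquad\xi=V^{-1}\sum_i\phi_i\eta_i.$$
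The bias satisfies
$$\|\lambda V^{-1}\theta^\star\|_\mu^2\le\frac{6R}N\lambda^2\|\theta^\star\|^2_{V^{-1}}\le\frac{6R\lambda}N.$$
The noise satisfies $\mathbb Ee^{x^\top\xi}\le\exp(\|x\|_{V^{-1}}^2/2)$. Pass to coordinates in which $\Lambda=I$. The comparison inequality applies with $\sigma^2=6/N$ and $b=\sqrt R$, so with probability at least $1-\delta/3$,
$$\|\xi\|_\mu\lesssim\big(\mathbb E\|g\|_\mu+\sqrt{R\lambda}\big)/\sqrt N.$$

By (2), we can write $\phi(s,a)=\sqrt{\alpha(s)}\,y_a+Q(s)^{1/2}z_a$ with $\|y_a\|_2^2+\|z_a\|_2^2\le1$. For fixed $s$, therefore,
$$\mathbb E\max_a|\phi(s,a)^\top g|\le\sqrt{\alpha(s)\min\{2\ln(2A),d\}}+\sqrt{\operatorname{tr}Q(s)}.$$
Averaging over $s$ gives $\mathbb E\|g\|_\mu\le2\sqrt\beta\,u+v$. ∎

## C Bounding the Uncertainty

Both phases of Algorithm 1 run *clipped processes*
$$W_{t+1}=\kappa\Big[W_t+\tfrac1q\big(W_t:\Sigma(s_t,\pi_t)\big)\Big],$$
with an integer $q\ge1$ and $\kappa\in(0,1]$. The matrix $W_1\succ0$ is fixed before $s_1$ is drawn, $\pi_t$ is fixed before $s_t$ is drawn, and $s_t\sim\mu$ is independent of the past. Write
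$$\ell_t=\ell\big(W_t,\Sigma(s_t,\pi_t)\big),\qquad\tau(W)=\mathbb E_s\max_\pi\ell\big(W,\Sigma(s,\pi)\big)\le d.$$

Given $\overline W_1\succ0$, also fixed before $s_1$, define the predictable counterpart
$$\overline W_{t+1}=\kappa\Big[\overline W_t+\tfrac2qG_t\Big],\qquad G_t=\mathbb E_s\big[W_t:\Sigma(s,\pi_t)\big]\preceq\Sigma(\pi_t),$$
and let $\Phi_t=\operatorname{tr}[(\overline W_t^{-1}W_t)^q]$. Lemma 8 in Appendix D shows that
$$\mathbb E\Phi_t\le\mathbb E\Phi_1+\frac2q\sum_{i<t}\mathbb E\ell_i.\tag{5}$$

We also need an averaged form of (3). Suppose $\pi_t=\mathrm{Design}((W_{j,t},c_j)_j)$ for $t\le k$, and let $\pi$ and $\widehat W_j$ be the averages of $\pi_t$ and $W_{j,t}$ over $t\le k$. Convexity of $X\mapsto x^\top X^{-1}x$ gives
$$\sum_jc_j\|\phi(s,a)\|^2_{(\widehat W_j+\Sigma(s,\pi))^{-1}}\le\frac1k\sum_{t=1}^k\sum_jc_j\,\ell\big(W_{j,t},\Sigma(s,\pi_t)\big).\tag{6}$$
In expectation, the fresh context $s$ on the right may be replaced by $s_t$.

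### C.1 Two Preliminary Bounds

The first is a version of the elliptical potential argument (Abbasi-Yadkori et al., 2011) relative to a comparator matrix.

**Lemma 3 (Sum of Uncertainties).** For any clipped process and $K>0$,
$$\sum_{t=1}^k\mathbb E\ell_t\le2k\,\mathbb E\tau(KW_1)+2qd\Big(\ln(1+K)+k\ln\frac1\kappa\Big).$$

*Proof.* Put $U=KW_1$ and $\Psi(W)=\ln\det(I+W^{-1}U)\ge0$. Then $\Psi(W_1)=d\ln(1+K)$ and $\Psi(\kappa W)\le\Psi(W)+d\ln(1/\kappa)$. For $D=(W:S)/q$,
$$\Psi(W)-\Psi(W+D)=\ln\det(I+W^{-1}D)-\ln\det\big(I+(W+U)^{-1}D\big).$$
Since $D\preceq W$, the first logarithm is at least $\frac12\operatorname{tr}(W^{-1}D)=\ell(W,S)/(2q)$. Since $qD\preceq(W+U):S$, the second is at most $\ell(W+U,S)/q\le\ell(U,S)/q$. Take $W=W_t$ and $S=\Sigma(s_t,\pi_t)$, sum over $t$, and take expectations. ∎

The next lemma uses the leave-one-out bound on leverage scores, familiar from Cohen et al. (2015).

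**Lemma 4 (Fresh Contexts).** Fix $W\succ0$ and a policy $\pi$. Let $\gamma(s)=\max_a\|\phi(s,a)\|^2_{(W+\Sigma(s,\pi))^{-1}}$ and $B=W+\sum_{i=1}^k\Sigma(\tilde s_i,\pi)$, with i.i.d. $\tilde s_i\sim\mu$. Then
$$\mathbb E\tau(16B)\le2d/k+\mathbb E_s\gamma(s)/8.$$

*Proof.* Let $S=\Sigma(s,\pi)$ for a fresh $s$. The $k+1$ contexts are exchangeable, so $\mathbb E\ell(B,S)\le d/(k+1)$.

Fix all contexts and use coordinates in which $B=I$. Let $P$ project onto the eigenspaces of $S$ with eigenvalue at most $1$. Then $\operatorname{rank}(I-P)\le2\ell(B,S)$. Each feature in context $s$ satisfies $\phi\phi^\top\preceq\gamma(s)(I+S)$, so $\|P\phi\|_2^2\le2\gamma(s)$.

For any $S'=\Sigma(s,\pi')$, the matrix $F=(16I+S')^{-1}S'$ satisfies $F\preceq I$ and $F\preceq S'/16$. Hence
$$\ell(16B,S')=\operatorname{tr}((I-P)F)+\operatorname{tr}(PF)\le2\ell(B,S)+\gamma(s)/8.$$
Maximize over $\pi'$ and take expectations. ∎

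### C.2 The Warm-up

For one run, define
$$\Lambda_0=\zeta I+\Sigma(\pi^G)+\Sigma(\pi^{\rm warm})+\Sigma(\pi^{\rm main}).$$

**Lemma 5 (Warm Start).** We have $\mathbb E\tau(32B_T)\le12d/T$ and $\mathbb E\operatorname{tr}(\Lambda_0^{-1}B_T)\le126\,dT$.

*Proof.* Let $\overline B_1=\zeta I$ and $\overline B_{2k}=\overline B_k+2k\Sigma(\pi^{(k)})$. We show by induction that
$$\mathbb E\tau(32B_k)\le12d/k,\qquad\mathbb E\operatorname{tr}(\overline B_k^{-1}B_k)\le63d.$$
Both hold for $k=1$. Phase $k$ is a clipped process with $q=\kappa=1$, so Lemma 3 gives
$$\sum_{t\le k}\mathbb E\ell_t\le24d+2d\ln33\le31d.$$

Apply Lemma 4 conditionally, with $W=W_{k+1}$ and $\pi=\pi^{(k)}$. Since $W_{k+1}\succeq W_t$ for all $t\le k$, inequality (6) gives $\mathbb E\gamma(s)\le31d/k$. Thus $\mathbb E\tau(32B_{2k})\le(2+31/8)d/k\le12d/(2k)$.

Next apply (5) with $\overline W_1=\overline B_k$. Since $\overline W_{k+1}\preceq\overline B_{2k}$, we get $\mathbb E\operatorname{tr}(\overline B_{2k}^{-1}W_{k+1})\le63d+62d$. The contexts $\tilde s_i$ are independent of $\overline B_{2k}$ and $\pi^{(k)}$, so they add $\mathbb E\operatorname{tr}(\overline B_{2k}^{-1}k\Sigma(\pi^{(k)}))\le d/2$. The factor $\frac12$ in $B_{2k}$ completes the induction.

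The lemma follows because $\overline B_T\preceq2T\Lambda_0$. ∎

### C.3 The Main Phase

Let $\ell_{j,t}=\ell(W_{j,t},\Sigma(s_t,\pi_t))$ and $\widehat W_j=\frac1T\sum_{t\le T}W_{j,t}$.

**Lemma 6 (Reliable Subspaces).** For each $j$ we have $\sum_t\mathbb E\ell_{j,t}\le5q_j^2d$. Moreover, there is a random subspace $E_j$ such that
$$\|x\|^2_{\widehat W_j}\le10m_j\|x\|^2_{\Lambda_0}\ \text{ for all }x\in E_j,\qquad\mathbb E\operatorname{codim}E_j\le127q_j^22^{-q_j}d.$$

*Proof.* Drop the index $j$. Lemma 3 with $K=2^{q+5}$ and $\kappa=e^{-q/T}$, together with Lemma 5, gives $\sum_t\mathbb E\ell_t\le24d+4q^2d\le5q^2d$. Choose $\overline W_1=W_1$. Then (5) gives $\mathbb E\Phi_t\le11qd$ for all $t\le T$.

Unrolling the recursion yields
$$\overline W_t\preceq W_1+\frac2q\sum_{i<t}\kappa^{t-i}\Sigma(\pi_i).$$
We have $\sum_i\Sigma(\pi_i)\preceq T\Lambda_0$ and $\sum_{i\ge1}\kappa^i\le T/q$. With $U=W_1+m\Lambda_0$, it follows that
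$$\overline W_t\preceq2qU,\qquad\frac1T\sum_t\overline W_t\preceq2U.$$

Let $Z_t=\overline W_t^{1/2}\big(\overline W_t^{-1/2}W_t\overline W_t^{-1/2}-2I\big)_+\overline W_t^{1/2}$, so that $W_t\preceq2\overline W_t+Z_t$. Bernoulli's inequality gives $(x-2)_+\le\frac2q(x/2)^q$ for $x\ge0$. Therefore
$$\operatorname{tr}(U^{-1}Z_t)\le2q\operatorname{tr}(\overline W_t^{-1}Z_t)\le4\cdot2^{-q}\Phi_t.$$
The average $Z=\frac1T\sum_tZ_t$ thus satisfies $\widehat W\preceq4U+Z$ and $\mathbb E\operatorname{tr}(U^{-1}Z)\le44q2^{-q}d$. By Lemma 5, also $\mathbb E\operatorname{tr}((m\Lambda_0)^{-1}W_1)\le126q^22^{-q}d$.

For any $X\succ0$ and $Y\succeq0$, at most $\operatorname{tr}(X^{-1}Y)$ eigenvalues of $X^{-1}Y$ exceed $1$. Hence $\|x\|_Y\le\|x\|_X$ on a subspace of codimension at most $\operatorname{tr}(X^{-1}Y)$. Let $E$ be the intersection of these subspaces for $(X,Y)=(U,Z)$ and $(X,Y)=(m\Lambda_0,W_1)$. Its expected codimension is at most $127q^22^{-q}d$, and on $E$ we have $\|x\|^2_{\widehat W}\le5\|x\|_U^2\le10m\|x\|^2_{\Lambda_0}$. ∎

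**Lemma 7 (One Run).** There are data-dependent $\alpha$ and $Q$ that satisfy (2) for $\Lambda_0$, with
$$\mathbb E\sqrt{\alpha(s)}\le u_0:=\sqrt{200dL},\qquad\mathbb E\sqrt{\operatorname{tr}(\Lambda_0^{-1}Q(s))}\le v_0:=8q_1d/\sqrt T.$$

*Proof.* Let $f(s)$ be the right side of (6) for the main phase, and let $S(s)=\Sigma(s,\pi^{\rm main})$. By Lemma 6,
$$\mathbb Ef(s)\le5d\sum_{j\le L}(1+L2^{-j})\le10dL.$$

Use coordinates in which $\Lambda_0=I$. Set $F_0=\{0\}$, $F_j=E_j\cap\dots\cap E_L$ for $1\le j\le L$, and $F_{L+1}=\mathbb R^d$. Let $P_j$ be the orthogonal projection onto $F_j\cap F_{j-1}^\perp$. These projections are mutually orthogonal and sum to $I$. For $j\le L$ the range of $P_j$ lies in $E_j$, and for $j\ge2$ we have $\operatorname{rank}P_j\le\operatorname{codim}E_{j-1}$.

For any $x$ and $\phi=\phi(s,a)$, Cauchy–Schwarz with (6) and (4) gives
$$(\phi^\top x)^2\le2f(s)\sum_{j\le L}\frac{\|P_jx\|^2_{\widehat W_j}+\|P_jx\|^2_{S(s)}}{c_j}+2R\,\|P_{L+1}x\|^2_{H(s)}.$$
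Since $c_j\ge m_j$, Lemma 6 gives $\sum_j\|P_jx\|^2_{\widehat W_j}/c_j\le10\|x\|_2^2$. So (2) holds with
$$\alpha(s)=20f(s),\qquad Q(s)=2f(s)\sum_{j\le L}\frac{P_jS(s)P_j}{c_j}+2R\,P_{L+1}H(s)P_{L+1}.$$
The bound on $\alpha$ follows from Jensen's inequality.

Since $\mathbb E_sS(s)\preceq I$ and $\mathbb E_sH(s)\preceq I$, Cauchy–Schwarz gives
$$\mathbb E\sqrt{\operatorname{tr}Q(s)}\le\Big(20dL\sum_{j\le L}\frac{\mathbb E\operatorname{rank}P_j}{c_j}\Big)^{1/2}+\big(2R\,\mathbb E\operatorname{rank}P_{L+1}\big)^{1/2}.$$
Now $c_j\ge2^{-j}LT/q_j^2$, $2^{-q_{j-1}}=q_j^{-8}$ and $q_j\ge4^{j+2}$. The sum is therefore at most
$$\frac d{LT}\Big(2q_1^2+127\sum_{j\ge2}2^jq_j^{-4}\Big)\le\frac{3q_1^2d}{LT}.$$
Finally, $\mathbb E\operatorname{rank}P_{L+1}\le127q_L^22^{-q_L}d\le d/q_L\le d^2/(MR)$. The total is at most $\sqrt{60}\,q_1d/\sqrt T+\sqrt2\,d/\sqrt M\le v_0$. ∎

### C.4 Proof of Lemma 1

Let $\Lambda_i,\alpha_i,Q_i$ be the objects of Lemma 7 for run $i$, so that $\Lambda=\frac1n\sum_i\Lambda_i$. Put $a_i(s)=\sqrt{\alpha_i(s)}$ and $b_i(s)=\sqrt{\operatorname{tr}(\Lambda_i^{-1}Q_i(s))}$.

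Call run $i$ *good* if $\mathbb E_sa_i\le8u_0$ and $\mathbb E_sb_i\le8v_0$. By Markov's inequality, each run is good with probability at least $3/4$. By Hoeffding's inequality, at least $n/2$ runs are good with probability at least $1-e^{-n/8}\ge1-\delta/3$. Assume this event.

Let $\bar a(s)$ and $\bar b(s)$ be the averages over the good runs. For each $s$, at least half of the good runs have both $a_i(s)\le4\bar a(s)$ and $b_i(s)\le4\bar b(s)$. Average (2) over these runs, of which there are at least $n/4$. Using $\Lambda\succeq\Lambda_i/n$, we obtain
$$\phi(s,a)\phi(s,a)^\top\preceq64\,\bar a(s)^2\Lambda+Q(s),\qquad\operatorname{tr}(\Lambda^{-1}Q(s))\le16n\,\bar b(s)^2.$$
This is a $(64u_0,32\sqrt n\,v_0)$-split.

Since $T\ge M/(6n)$ and $q_1^6\lesssim1+M\beta/d$, Young's inequality gives
$$nv_0^2\lesssim\frac{q_1^2n^2d^2}M\le\frac{(q_1^6+n^3)d^2}M\lesssim\beta d+\frac{n^3d^2}M.$$

It remains to bound $L$. The numbers $p_j=q_j/16\ge4$ satisfy $p_{j+1}=2^{2p_j-4}\ge2^{p_j}$. Since $q_3\ge16q_1$, we have $p_4\ge2^{2q_1}/16\ge q_1^6\ge M\beta/d$. Hence
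$$\log^*p_{J+4}\ge J+\log^*(M\beta/d)>\log^*(MR/d).$$
So $L\le J+4$, and $u_0^2\lesssim dJ$. ∎

## D A Matrix Moment Inequality

We use the inequality of Lieb and Thirring (1976): for $X,Y\succeq0$ and $q\ge1$,
$$\operatorname{tr}\big[(X^{1/2}YX^{1/2})^q\big]\le\operatorname{tr}(X^qY^q).$$

**Lemma 8 (Trace Moment).** For any clipped process, $\mathbb E_t\Phi_{t+1}\le\Phi_t+\frac2q\mathbb E_t\ell_t$, where $\mathbb E_t$ conditions on everything before $s_t$.

*Proof.* The factor $\kappa$ cancels in $\Phi_{t+1}$. The matrix $\overline W_t+\frac2qG_t$ is determined by the past, so we may change coordinates to make it $I$. Write $W=W_t$ and $G=G_t$.

We have $W:\Sigma(s_t,\pi_t)=W^{1/2}YW^{1/2}$ for some $0\preceq Y\preceq I$. On $[0,1]$ we have $(1+y/q)^q\le e^y\le1+2y$. The Lieb–Thirring inequality therefore gives
$$\mathbb E_t\Phi_{t+1}\le\mathbb E_t\operatorname{tr}\big[W^q(I+Y/q)^q\big]\le\operatorname{tr}W^q+2\operatorname{tr}(W^{q-1}G).$$

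On the other hand, $\overline W_t^{-1}=(I-\frac2qG)^{-1}\succeq I+\frac2qG$. The map $X\mapsto\operatorname{tr}X^q$ is monotone and convex on positive semidefinite matrices, so
$$\Phi_t\ge\operatorname{tr}\Big[\big(W+\tfrac2qW^{1/2}GW^{1/2}\big)^q\Big]\ge\operatorname{tr}W^q+2\operatorname{tr}(W^qG).$$

For all $w>0$ we have $w^q(1-w)\le1/q$, so $W^{q-1}-W^q\preceq W^{-1}/q$. Subtracting the two displays gives
$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\tfrac2q\operatorname{tr}(W^{-1}G)=\tfrac2q\mathbb E_t\ell_t.\qquad∎$$

## E Hard Instances and Proof of Theorem 2

### E.1 Reduction to Testing

All instances have standard Gaussian noise and use $D$ blocks of $h$ coordinates, with $Dh\le d$. A context is a set of pairs $(i,\sigma)$, where $i$ is a block and $\sigma\in(0,1]$ is an amplitude. Each pair offers the $2^h$ actions with features
$$\sigma h^{-1/2}\,e_i\otimes x,\qquad x\in\{\pm1\}^h.$$
A context that is empty, or would have more than $A$ actions, offers a single zero feature instead.

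We draw $\mu$ and magnitudes $\Delta_i\ge0$ from a prior. The coordinates of $\theta^\star$ in block $i$ are $\pm\Delta_i$, with independent uniform signs. Let
$$p_i=\mathbb E\big[\sigma^2\,\mathbf 1\{\text{the action played is in block }i\}\ \big|\ \mu,\pi_e\big],$$
where $\sigma$ is the amplitude played. An offered pair $(i,\sigma)$ is *$\rho$-starved* if $\sigma\Delta_i\sqrt h=48\epsilon$ and $p_i\le\sigma^2/\rho$.

The following is the standard hypercube argument (cf. Lattimore and Szepesvári, 2020, Chapter 24).

**Lemma 9 (Testing).** Suppose a fresh context offers a $\rho$-starved pair with probability at least $1/6$, over the prior, the planning stage and the context. If $N\le\rho h^2/(96\epsilon)^2$, then $\Pr(\mathrm{Err}>\epsilon)\ge1/48$ on some instance. The same holds for $\mathrm{SubOpt}$ if almost every context contains at most one pair with $\Delta_i\neq0$.

*Proof.* Condition on $\mu$, the magnitudes, the offline data, the learner's internal randomness and the fresh context $s$. The signs remain uniform. Let $(i,\sigma)$ be the first starved pair in $s$.

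Flipping one sign in block $i$ changes the law of the online data by a Kullback–Leibler divergence of $2Np_i\Delta_i^2/h\le1/2$. By Pinsker's inequality, any guess of this sign is wrong with probability at least $1/4$.

Let $f(s)$ be the fraction of wrong guesses in the block, with $f(s)=0$ if no pair is starved. Then $\mathbb Ef\ge1/24$. Since $0\le f\le1$, we get $\Pr(\mathbb E_sf>1/48)\ge1/48$.

Guessing by the signs of $\widehat\theta$ gives $\mathrm{Err}\ge48\epsilon\,\mathbb E_sf$. Under the extra hypothesis, guess by the sign vector of the action $\widehat\pi(s)$. That action loses $96\epsilon f(s)$ if it lies in block $i$, and $48\epsilon$ otherwise. So $\mathrm{SubOpt}\ge48\epsilon\,\mathbb E_sf$. If $\widehat\pi$ is stochastic, average $f$ over its action.

These bounds hold on average over the prior, and hence on some instance. ∎

In each construction below, $\|\theta^\star\|_2^2\le(48\epsilon)^2d\log_2(2d)$, which is at most $1$ for small $c$.

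### E.2 The Term $\beta$

Take $h=\lfloor\beta\rfloor$, $D=\lfloor d/h\rfloor$ and $\Delta_i=48\epsilon/\sqrt h$. A context is a single pair $(i,1)$ with $i$ uniform. Then $p_i=1/D$, so Lemma 9 applies to both criteria with $\rho h^2=Dh^2\gtrsim d\beta$.

### E.3 The Term $d/M$

We randomize the example with shared and private actions from the appendix of Zanette et al. (2021). Suppose $k=\lfloor\min\{A/2,d/(4M)\}\rfloor\ge1$. Take $h=1$, and form $G=\lfloor d/(2k)\rfloor\ge2M$ groups of $2k$ coordinates.

In each group, independently, declare a uniformly random set of $k-1$ coordinates *shared*, with $\Delta_i=0$. The other $k+1$ are *private*, with $\Delta_i=48\epsilon$. To draw a context, pick a uniform group and a uniform private coordinate in it. The context is the unordered set of this coordinate and the group's shared coordinates, all with amplitude $1$.

With probability at least $1-M/G\ge1/2$, the group of a fresh context $s$ is absent from the offline data. Given this event, $\pi_e$ and $s$, the private coordinate $i$ is uniform among the $k$ elements of $s$. By Markov's inequality, with conditional probability at least $1/2$ the policy plays block $i$ in $s$ with probability at most $2/k$.

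No other context in the support of $\mu$ contains $i$, and $\mu(s)=1/(G(k+1))$. Hence $p_i\le2/(Gk^2)$ with probability at least $1/4$. Lemma 9 applies to both criteria with
$$\rho h^2=Gk^2/2\gtrsim d\min\{A,d/M\}.$$

### E.4 The Term $\beta J$

**Parameters.** Suppose $J\ge11$, and set
$$K=\Big\lfloor\frac{J-8}3\Big\rfloor,\qquad t_0=\big\lceil\max\{2^{10},4^K,M\beta/d\}\big\rceil,\qquad t_j=2^{t_{j-1}^4}.$$
Then $\log^*t_0\le\log^*(M\beta/d)+K+4$ and $\log^*t_j\le\log^*t_{j-1}+2$. It follows that $t_K^4\le R/\beta$. Indeed, otherwise $MR/d\le t_0t_K^4\le t_{K+1}$, which gives the contradiction $J\le3K+7$. In particular, $\beta\ge\log_2R\ge40$ and $2^K\le\log_2d$.

Take $h=\lfloor\beta/2\rfloor$ and $D=\lfloor d/h\rfloor\ge d/\beta$. Then
$$D\ge t_K^4,\qquad M\le t_0D,\qquad2^h\le\sqrt A,\qquad t_K^2\le\sqrt A.$$

**Prior.** Each block independently has type $j\in\{1,\dots,K\}$ with probability $t_{j-1}^{-2}$, and type $0$ otherwise. A block of type $j$ has $\Delta_i=48\epsilon\,2^{j/2}/\sqrt h$.

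Level $l\in\{0,\dots,K\}$ means amplitude $2^{-l/2}$. A context contains each block at each level independently. For a block of type $j$, the inclusion probability at level $l$ is
$$t_l/D\ \text{ if }l\ge j,\qquad t_{j-1}^{-2}\,t_l/D\ \text{ if }l<j.$$
Let $\mu_0$ be the context distribution when all types are $0$.

**Typical events.** By Markov's inequality, the following three events fail with total probability at most $34/t_0$.

- (a) The quantity $Z=\frac1D\sum_{i:\,\mathrm{type}(i)\ge1}t_{\mathrm{type}(i)-1}$ is at most $1/8$. Its mean is at most $2/t_0$.
- (b) For every $1\le j\le K$, the offline contexts contain in total at most $Dt_{j-1}^3/4$ pairs of level below $j$. The mean count is at most $2Mt_{j-1}\le2Dt_{j-1}^2$.
- (c) The fresh context has at most $\sqrt A$ pairs, so that all of them are offered. The mean count is at most $2t_K$.

Under (a), at most $D/8$ blocks have nonzero type, and every context $s$ satisfies
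$$\frac{\mu(s)}{\mu_0(s)}\le\prod_i\prod_{l<\mathrm{type}(i)}\Big(1-\frac{t_l}D\Big)^{-1}\le e^{4Z}\le2.\tag{7}$$

**A neglected level.** Let $w_{il}$ be the probability that $\pi_e$ plays block $i$ at level $l$ when $s\sim\mu_0$. Put $z_{ij}=\sum_{l\ge j}2^{j-l}w_{il}$. Then $\sum_{j=1}^K\sum_iz_{ij}\le2$. Fix the first $j\ge1$ with $\sum_iz_{ij}\le2/K$, and write $t=t_{j-1}$. This choice depends only on $\pi_e$.

Call block $i$ a *candidate* if

- its type is $0$ or $j$,
- $z_{ij}\le8/(KD)$, and
- it occurs at most $t^3$ times at levels below $j$ in the offline data.

Under (a) and (b), there are at least $D(1-\frac18-\frac14-\frac14)\ge D/4$ candidates.

**Some candidate has type $j$.** The prior and the likelihood factor over blocks. So the types are independent given the offline data and the planner's randomness. Condition also on which blocks have type in $\{0,j\}$. This determines the candidates and preserves independence.

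For a candidate, the prior odds of type $j$ against type $0$ are at least $t^{-2}$. Each occurrence below level $j$ multiplies the odds by $t^{-2}$, and no other observation decreases them. Its posterior probability of type $j$ is therefore at least
$$\tfrac12t^{-2-2t^3}\ge2^{-t^4}=1/t_j.$$
The fresh context contains it at level $j$ with probability $t_j/D$. So, independently across candidates, both events occur with probability at least $1/D$. If there are at least $D/4$ candidates, the chance that they occur for none is at most $e^{-1/4}$.

Hence, with probability at least $1-e^{-1/4}-34/t_0>1/6$, events (a)–(c) hold and the fresh context offers a candidate $i$ of type $j$ at level $j$. By (7) and $t\ge4^K\ge K2^j$,
$$p_i\le\sum_{l<j}\frac{t_l}{t^2D}+2\cdot2^{-j}z_{ij}\le\frac2{tD}+\frac{16\cdot2^{-j}}{KD}\le\frac{18\cdot2^{-j}}{KD}.$$
This pair is $\rho$-starved for $\rho=KD/18$. Lemma 9 applies to $\mathrm{Err}$ with $\rho h^2\gtrsim d\beta J$.

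### E.5 Proof of Theorem 2

If $k=0$ in E.3, then $d/M<4\beta$, so E.2 already gives the bound of E.3. If $J<11$, then E.2 also gives the bound of E.4. Now
$$\min\{R,\beta J+d/M\}\le2\max\big\{\beta J,\ \min\{A,d/M\}\big\},$$
so part 1 follows by choosing the hardest of the three constructions. Part 2 follows in the same way from E.2 and E.3, with $\beta$ in place of $\beta J$. ∎
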